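\documentclass[10pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title[Regularization paths of monotone mappings]{Sharp regularity theorems for regularization paths of monotone mappings in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Maximal monotone, regularization path, generalized duality mapping, renorming, martingale.
{\rm 2020} {\it Mathematics Subject Classification}: 47H05, 47J06, 46B03, 46B20}

\begin{abstract}
Consider a maximal monotone mapping $A$ with a zero on a uniformly convex and uniformly smooth real Banach space $E$. Its regularization path is given by $0\in Ay_\theta+\theta(Jy_\theta-Ju)$, where $J$ is a generalized duality mapping. For all $1\le m\le\infty$ and $0<\alpha\le1$, we characterize the spaces which can be renormed so that every curve $\theta\mapsto Jy_\theta$ is locally $\alpha$-H\"older in the mean of order $m$. For $\alpha=1$ and $m\le2$, these are the spaces with an equivalent $2$-uniformly smooth norm. For $\alpha=1$ and $m>2$, they are the spaces isomorphic to a Hilbert space. The main tool is an exact renorming theorem for the inequality $\ip{x-y}{Jx-Jy}\ge c\|x-y\|^a\|Jx-Jy\|^b$ on a ball, valid for all $a,b>0$.
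\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be a maximal monotone mapping with a zero on a real Hilbert space $H$, and fix $u\in H$. For each $\theta>0$, the inclusion $0\in Ay+\theta(y-u)$ has one solution $y_\theta$, which tends to the zero of $A$ nearest to $u$ as $\theta\to0$ (see Browder \cite{Br66}). The iteration of Bruck \cite{Bruck} follows this curve. It is possible to do so because the curve is Lipschitz in $\log\theta$.

Now let $E$ be a uniformly convex and uniformly smooth real Banach space with $\dim E\ge2$. Let $p>1$, and let $J=J_p$ be the derivative of $\frac1p\|\cdot\|^p$. For a maximal monotone $A:E\to2^{E^*}$ with a zero, the \emph{regularization path} with anchor $u$ is defined by
\begin{equation}\label{path}
0\in Ay_\theta+\theta(Jy_\theta-Ju),\qquad\theta>0.
\end{equation}
Aibinu and Mewomo \cite{AM} studied the iteration
$$Jx_{n+1}=Jx_n-\lambda_n\big(Ax_n+\theta_n(Jx_n-Jx_1)\big)$$
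for bounded strongly monotone $A$ by comparing it with this path. Their inequality (3.14) is the estimate
\begin{equation}\label{AM}
\|Jy_\vartheta-Jy_\theta\|\le\Big(\frac\vartheta\theta-1\Big)\|Jy_\vartheta-Ju\|,\qquad0<\theta<\vartheta.
\end{equation}
It is what frees their conditions on $\theta_n$ from the moduli of convexity that occur in Chidume and Idu \cite{CI}. Its derivation, however, replaces $\ip{y_\vartheta-y_\theta}{Jy_\vartheta-Jy_\theta}$ by the product of the two norms. We shall see that \eqref{AM} holds for all $A$ and $u$ only when $E$ is a Hilbert space and $p=2$. This concerns one step in \cite{AM}; we make no claim about the convergence theorem stated there.

How much of \eqref{AM} can be saved? We allow a constant depending on $A$ and $u$, a smaller exponent, an average over $\theta$, and a change to an equivalent norm. Put
\begin{equation}\label{omega}
\omega_m(t)=\Big(\int_1^2\|Jy_{\theta+t}-Jy_\theta\|^m\,d\theta\Big)^{1/m},\qquad0<t\le1,
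\end{equation}
with the essential supremum when $m=\infty$. The interval $[1,2]$ is no restriction, since $A$ can be replaced by a multiple. \emph{The question is when $E$ can be renormed so that $\omega_m(t)=O(t^\alpha)$ for every path.}

The related estimates known to us in Banach spaces are upper bounds in a given norm. Bj\"ornest\aa l \cite{Bj} estimated metric projections by combining the moduli of convexity and smoothness, and our upper bound for $m=\infty$ uses his idea. For proximal mappings and resolvents, see Alber and Ryazantseva \cite{AR}, Ba\v c\'ak and Kohlenbach \cite{BK}, and Huang, Peng and Tang \cite{HPT}. Our upper bound in the mean uses a telescoping inequality, of which a Hilbert space form appears in Shehu \cite[Lemma 2.2]{Sh}. In the converse direction, the closest result is the following consequence of Kwapie\'n's theorem.

\begin{theorem}
Borchard and Wachsmuth \cite[Theorem 2.6]{BW}. Let $X$ be a Banach space. Suppose $T:X\to X^*$ is Lipschitz on a ball and satisfies $\ip{x-y}{Tx-Ty}\ge c\|x-y\|^2$ there, with $c>0$. Then $X$ is isomorphic to a Hilbert space.
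\end{theorem}

Here the two bounds are assumed separately. Regularity of paths leads instead to a single \emph{mixed} inequality,
\begin{equation}\label{mixed}
\ip{x-y}{Jx-Jy}\ge c\,\|x-y\|^a\,\|Jx-Jy\|^b.
\end{equation}
It allows poor convexity at a point to be compensated by good smoothness there, in proportions which vary with the point and the scale. For $a=b=1$ it is the $\delta$-monotonicity studied by Kovalev \cite{Ko}. We prove that the compensation brings no gain once renorming is allowed, even at the critical exponents. Namely, \eqref{mixed} can be achieved on a ball exactly when $E$ and $E^*$ have equivalent $r$- and $s$-uniformly convex norms with $a/r+b/s=1$ (Theorem \ref{split}).

This leads to the answer (Theorem \ref{main}). Write $r'=r/(r-1)$ and, for $r,s\ge2$,
\begin{equation}\label{alpha}
\alpha_m(r,s)=\begin{cases}\dfrac2s,&1\le m\le s,\\[7pt]
\dfrac2m+r'\Big(\dfrac1s-\dfrac1m\Big),&s\le m\le\infty.\end{cases}
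\end{equation}
An exponent $\alpha\in(0,1]$ is achieved by some equivalent uniformly convex and uniformly smooth norm exactly when $\alpha\le\alpha_m(r,s)$ for some $r,s$ such that $E$ and $E^*$ have equivalent $r$- and $s$-uniformly convex norms. In particular, the Lipschitz behaviour in \eqref{AM} survives in mean square in every $2$-uniformly smooth space, and in no higher mean unless $E$ is isomorphic to a Hilbert space.

\section{Preliminaries}

Throughout, $E$, $p$ and $J$ are as above. Thus $\ip x{Jx}=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. The mapping $J$ is a homeomorphism onto $E^*$, and $J^{-1}$ is the duality mapping of $E^*$ with exponent $p'$. An equivalent norm is \emph{admissible} if it is uniformly convex and uniformly smooth. After a renorming, $J$ and $y_\theta$ refer to the new norm.

A norm is \emph{$r$-uniformly convex} if its modulus of convexity satisfies $\delta(\epsilon)\ge c\epsilon^r$. In dimension at least two this forces $r\ge2$. A space with an equivalent norm of this kind is \emph{$r$-convexifiable}. The dual norm is $s$-uniformly convex if and only if the norm is $s'$-uniformly smooth. The letters $c,C$ denote positive constants which may change from line to line.

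\begin{definition}
For $x,y,h\in E$ and a real function $g$, put
\begin{gather*}
\phi(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\ip{x-y}{Jy},\qquad
D(x,y)=\ip{x-y}{Jx-Jy},\\
\Delta g(x;h)=g(x+h)+g(x-h)-2g(x).
\end{gather*}
\end{definition}

For $p=2$, $2\phi$ is the Lyapunov functional of Alber \cite{Al}. We have $\phi\ge0$ and $D(x,y)=\phi(x,y)+\phi(y,x)$. Also,
\begin{equation}\label{int}
\phi(x+h,x)=\int_0^1D(x+th,x)\frac{dt}t,\qquad
\Delta\big(\tfrac1p\|\cdot\|^p\big)(x;h)=\int_0^1D(x+th,x-th)\frac{dt}{2t}.
\end{equation}

\begin{lemma}\label{XR}
Xu and Roach \cite{XR}. For $x\ne y$ and $N=\max\{\|x\|,\|y\|\}$, one has $D(x,y)\ge cN^p\delta_E(\|x-y\|/2N)$. In particular, $D(x,y)\ge cN^{p-r}\|x-y\|^r$ if the norm is $r$-uniformly convex.
\end{lemma}

\begin{lemma}\label{ext}
{\rm(i)} Browder \cite{Br68}. If $A$ is maximal monotone, then \eqref{path} has exactly one solution.

{\rm(ii)} Debrunner and Flor \cite{DF}. A monotone subset of $E\times E^*$ with bounded range lies in the graph of a maximal monotone mapping with domain $E$ and bounded range.
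\end{lemma}

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs, and let $\mathcal F_i$ be generated by the first $i$ of them. A \emph{martingale} will always be a finite sequence $M_0=0$, $M_i=d_1+\dots+d_i$, where $d_i$ is $\varepsilon_i$ times an $\mathcal F_{i-1}$-measurable vector. Thus $\|d_{i+1}\|$ is $\mathcal F_i$-measurable, and
\begin{equation}\label{tel}
\Ex g(M_n)-g(0)=\frac12\,\Ex\sum_{i=1}^n\Delta g(M_{i-1};d_i).
\end{equation}

\begin{theorem}\label{Pi}
Pisier \cite{Pi}. Let $X$ be a Banach space with $\dim X\ge2$, and let $1<r<\infty$.
\begin{itemize}
\item[(i)] $X$ is $r$-convexifiable if and only if $\Ex\sum\|d_i\|^r\le C\,\Ex\|M_n\|^r$ for all martingales in $X$.
\item[(ii)] If $X^*$ is $r$-convexifiable, then $\Ex\|M_n\|^{r'}\le C\,\Ex\sum\|d_i\|^{r'}$ for all martingales in $X$.
\item[(iii)] Every uniformly convex space is $r$-convexifiable for some $r$.
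\end{itemize}
\end{theorem}

\begin{definition}
$V_n(X,r)$ is the supremum of $\Ex\sum\|d_i\|^r$ over martingales of length $n$ in the unit ball of $X$, and $V(X,r)=\sup_nV_n(X,r)$.
\end{definition}

Such martingales have $\|d_i\|\le1$, so $1\le V_n\le n$. The sequence $V_n$ is nondecreasing, and $V(X,r)$ is lower semicontinuous in $r$. We shall use Theorem \ref{Pi}(i) in the following standard form.

\begin{lemma}\label{V}
For $X$ and $r$ as in Theorem \ref{Pi}, $X$ is $r$-convexifiable if and only if $V(X,r)<\infty$.
\end{lemma}

\begin{proof}
Necessity is immediate. Let $V=V(X,r)<\infty$, and take any martingale. For $j\in\mathbb Z$, let $\tau_j$ be the first $i<n$ with $\|M_i\|+\|d_{i+1}\|>2^j$, or $n$ if there is none. Between $\tau_{j-1}$ and $\tau_j$ the martingale stays within $2^{j+1}$ of $M_{\tau_{j-1}}$. This piece is empty unless $M^*=\max_i\|M_i\|>2^j/6$. By Doob's inequality,
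$$\Ex\sum\|d_i\|^r\le V\sum_j2^{(j+1)r}\,\Pb(M^*>2^j/6)\le CV\,\Ex\|M_n\|^r.$$
Theorem \ref{Pi}(i) applies.
\end{proof}

\begin{theorem}\label{sim}
Fang, Hu, Bao and Liu \cite{FHBL}. If $E$ is $r$-convexifiable and $E^*$ is $s$-convexifiable, then $E$ has one equivalent norm which is both $r$-uniformly convex and $s'$-uniformly smooth.
\end{theorem}

\begin{proof}
Since the result is recent, we include a proof. Start from an $r$-uniformly convex norm, and let $\sigma=s'\le2$. By Theorem \ref{Pi}(ii), $\Ex\|M_n\|^\sigma\le K\,\Ex\sum\|d_i\|^\sigma$ for some $K$. Following Pisier, put
$$F(x)=\sup_M\Ex\Big(\|x+M_n\|^\sigma-3K\sum\|d_i\|^\sigma\Big).$$
Each expectation is at most $2\|x\|^\sigma-\Ex\|M_n\|^\sigma$. Hence $\|x\|^\sigma\le F(x)\le2\|x\|^\sigma$, and only martingales with $\Ex\|M_n\|^\sigma\le\|x\|^\sigma$ need be considered. As $F$ is convex, even and $\sigma$-homogeneous, $F^{1/\sigma}$ is an equivalent norm. Prefixing a step $\pm h$ to martingales for $x+h$ and $x-h$ gives $\Delta F(x;h)\le6K\|h\|^\sigma$, which is the required smoothness.

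Let $\|x\|,\|h\|\le1$. The martingales considered for $x$ satisfy $\Pb(\|x+M_n\|\le3)\ge\frac12$. Since $\sigma\le r$, Lemma \ref{XR} and \eqref{int} give $\Delta(\|\cdot\|^\sigma)(z;h)\ge c\|h\|^r$ for $\|z\|\le3$. Using the same martingale at $x$ and $x\pm h$, we obtain $\Delta F(x;h)\ge\frac c2\|h\|^r$, which is the required convexity.
\end{proof}

\section{Main Results}

We begin with the estimates which do hold. Write $\zeta=Ju$ and $\Psi(x)=\frac1p\|x\|^p-\ip x\zeta$. Expanding $\phi$ gives, for all $y,z\in E$,
\begin{equation}\label{id}
\ip{y-z}{\theta(\zeta-Jy)-\vartheta(\zeta-Jz)}
=(\vartheta-\theta)\big(\Psi(y)-\Psi(z)\big)-\vartheta\phi(y,z)-\theta\phi(z,y).
\end{equation}

\begin{lemma}\label{upper}
Let the norms of $E$ and $E^*$ be $r$- and $s$-uniformly convex. Let $A$ be maximal monotone, $0\in Ax_*$ and $\|x_*\|,\|u\|\le R$. There is a nonincreasing function $\rho:(0,\infty)\to[-C,C]$ such that, for $0<\theta<\vartheta$,
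\begin{align}
\|Jy_\theta-Jy_\vartheta\|^s&\le C(\vartheta/\theta-1)\big(\rho(\theta)-\rho(\vartheta)\big),\label{u1}\\
\|Jy_\theta-Jy_\vartheta\|&\le C(\vartheta/\theta-1)^{r'/s}.\label{u2}
\end{align}
Consequently, $\omega_m(t)\le Ct^{\alpha_m(r,s)}$. Here $C$ depends only on $E,p,r,s$ and $R$.
\end{lemma}

\begin{proof}
Monotonicity gives $\ip{x_*-y_\theta}{Jy_\theta-\zeta}\ge0$, so $\Psi(y_\theta)\le\Psi(x_*)$. The path therefore lies in a fixed ball about $0$, on which $\Psi$ is Lipschitz. Put $y=y_\theta$, $z=y_\vartheta$ and $N=\max\{\|y\|,\|z\|\}$, and assume $y\ne z$. By \eqref{id},
\begin{equation}\label{energy}
D(y,z)\le(\vartheta/\theta-1)\big(\Psi(y)-\Psi(z)\big).
\end{equation}
In particular, $\Psi(y_\theta)$ is nonincreasing. Lemma \ref{XR}, applied in $E$ and in $E^*$, gives
\begin{equation}\label{two}
D(y,z)\ge cN^{p-r}\|y-z\|^r,\qquad D(y,z)\ge cN^{1-(p-1)(s-1)}\|Jy-Jz\|^s.
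\end{equation}

Let $\kappa=\min\{1,(p-1)(s-1)\}$ and $\rho(\theta)=\int_0^{\Psi(y_\theta)}|\tau|^{\kappa-1}d\tau$. Since $|\Psi(y)|,|\Psi(z)|\le CN$, we have
$$\rho(\theta)-\rho(\vartheta)\ge cN^{\kappa-1}\big(\Psi(y)-\Psi(z)\big).$$
Also $\|Jy-Jz\|^s\le CN^{\kappa-1}D(y,z)$ by \eqref{two}. With \eqref{energy}, this proves \eqref{u1}.

Next, multiply the inequalities \eqref{two}, raised to the powers $1/r$ and $1/r'$. The resulting exponent of $N$ is $(p-1)(1-s/r')\le0$, so $D(y,z)\ge c\|y-z\|\,\|Jy-Jz\|^{s/r'}$. Since $\Psi(y)-\Psi(z)\le C\|y-z\|$, \eqref{u2} follows from \eqref{energy}.

Integrating \eqref{u1} gives $\omega_s(t)^s\le Ct^2$, and \eqref{u2} gives $\omega_\infty(t)\le Ct^{r'/s}$. Finally, $\omega_m\le\omega_s$ for $m\le s$, and $\omega_m\le\omega_s^{s/m}\omega_\infty^{1-s/m}$ for $m\ge s$.
\end{proof}

\emph{In the next three lemmas we assume that \eqref{mixed} holds, with $a>0$ and $b\ge1$, on the closed ball with centre $x_0$ and radius $4R_0$.} Put
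$$f(x)=\phi(x_0+R_0x,x_0),\qquad B(z,k)=f(z+k)-f(z)-\ip k{f'(z)}.$$
The function $f$ is convex and nonnegative on $E$. Its derivative satisfies \eqref{mixed}, with a new constant, for $\|x\|,\|y\|\le4$. Let
$$L=\sup_{\|x\|\le4}f(x),\qquad\mu_0=\inf\{B(z,k):\|z\|\le1,\ \|k\|\ge\tfrac18\}.$$
Then $\mu_0>0$, by Lemma \ref{XR}, \eqref{int} and convexity in $k$.

The first lemma says that flatness in some directions forces smoothness in every direction at the same point. For $a=b=1$, it is akin to the roundness of sections in Kovalev and Maldonado \cite{KM}.

\begin{lemma}\label{comp}
There is $C_0\ge1$ with the following property. Let $\|z\|\le2$, $\|k\|\le1$ and $0<\epsilon\le1$. Let $h$ be a random vector with finitely many values such that $\Ex h=0$ and $\Pb(\|h\|\ge\epsilon)\ge\frac12$. If $B(z,k)>\Ex B(z,h)$, then
$$\epsilon^aB(z,k)^{b-1}\le C_0\|k\|^b.$$
\end{lemma}

\begin{proof}
Put $F=B(z,\cdot)$, $\nu=F(k)>0$ and $d=\ip k{F'(k)}\ge\nu$. We have
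\begin{equation}\label{F}
\ip x{F'(x)}\ge c\|x\|^a\|F'(x)\|^b,\qquad\|x\|\le2.
\end{equation}
Taking $x=k$ and using $\|F'(k)\|\ge d/\|k\|$ gives $c\|k\|^a\nu^{b-1}\le\|k\|^b$. This settles the case $\|k\|>\epsilon/208$. Assume from now on that $\|k\|\le\epsilon/208$.

Let $\xi=F'(k)/d$, so that $\ip k\xi=1$. Convexity gives $F(x)\ge\nu+d(\ip x\xi-1)$. As $F\ge0$ and $d\ge\nu$, it follows that
\begin{equation}\label{sep}
F(x)\ge\nu\big(\ip x\xi-1\big),\qquad x\in E.
\end{equation}
Since $\Ex h=0$ and $\Ex F(h)<\nu$, we obtain $\Ex|\ip h\xi|=2\,\Ex\ip h\xi_+\le4$. Thus $|\ip h\xi|+F(h)/\nu$ has mean at most $5$. Hence some value $h_0$ of $h$ satisfies $\|h_0\|\ge\epsilon$, $|\ip{h_0}\xi|\le10$ and $F(h_0)\le10\nu$. Shrinking $h_0$ preserves the last two bounds, so we may take $\|h_0\|=\epsilon$.

Consider on $\R^2$ the function
$$G(\lambda,\mu)=F(\lambda h_0+\mu k)-\tfrac12\nu\mu+200\nu(\lambda-1)^2.$$
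Using \eqref{sep} for $\mu\ge0$ and $F\ge0$ for $\mu<0$, we find
$$G(\lambda,\mu)\ge\nu\big(\tfrac12|\mu|-10|\lambda|-1+200(\lambda-1)^2\big).$$
So $G$ attains its minimum. Since $G(1,0)\le10\nu$, a minimizer satisfies $|\lambda-1|\le\frac12$ and $|\mu|\le52$. At the corresponding point $x=\lambda h_0+\mu k$,
$$\ip k{F'(x)}=\nu/2,\qquad|\ip{h_0}{F'(x)}|\le200\nu,\qquad\epsilon/4\le\|x\|\le2.$$
Therefore $\ip x{F'(x)}\le326\nu$ and $\|F'(x)\|\ge\nu/(2\|k\|)$. Substitution in \eqref{F} completes the proof.
\end{proof}

Let $I=(\max\{1,a\},\infty)$. For $r\in I$, define $s=s(r)>b$ by $a/r+b/s=1$, and put $\sigma=s'$. Then
\begin{equation}\label{exp}
a+r(b-1)=rb/\sigma.
\end{equation}
We now average translates of $f$ along nearly extremal martingales. Near extremality controls these martingales on all scales at once, which is why no loss occurs in the exponents.

\begin{lemma}\label{LA}
There is a locally bounded function $C(r)$ on $I$ such that $V(E,r)=\infty$ implies $V(E^*,s)\le C(r)$.
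\end{lemma}

\begin{proof}
Let $k_0=(2C_0)^{-1/b}$ and $0<\|k\|\le k_0$. Define $\epsilon\in(0,1]$ by $\epsilon^r=(\|k\|/k_0)^\sigma$. By \eqref{exp}, $\epsilon^a(\epsilon^r)^{b-1}=2C_0\|k\|^b$. Hence, for $z$ and $h$ as in Lemma \ref{comp},
\begin{equation}\label{A1}
B(z,\pm k)\le\Ex B(z,h)+\epsilon^r.
\end{equation}

Write $V=V_n(E,r)$. Choose a martingale in the unit ball with $\Ex\sum_{i\le n}\|d_i\|^r\ge V/2$, and append a step $d_{n+1}$ of norm $2$. For $i\le n$, put $T_i=V^{-1}\sum_{j\le i}\|d_j\|^r$. Then $T_{i+1}$ is $\mathcal F_i$-measurable, $T_{i+1}-T_i\le1/V$ and $\frac12\le\Ex T_n\le1$. Define
$$g(x)=\Ex\sum_{i<n}(T_{i+1}-T_i)B(M_i,x).$$
We claim that
\begin{equation}\label{A2}
\Delta g(x;k)\le2L\delta+2\epsilon^r\quad\text{for }\|x\|\le1,\qquad\text{where }\delta=2(3\epsilon)^r+1/V.
\end{equation}

For $t\ge0$, let $\tau(t)=i$ if $T_i\le t<T_{i+1}$ with $i<n$, and let $\tau(t)=n+1$ if $t\ge T_n$. These are nondecreasing stopping times. So $G(t)=\Ex f(x+M_{\tau(t)})$ is nondecreasing, with values in $[0,L]$.

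Condition on an atom of $\mathcal F_i$ on which $\tau(t)=i<n$, and write $\Ex_i$ for the conditional mean. Let $\varrho$ be the first $j\ge i$ with $\|M_j-M_i\|\ge\epsilon$ or $\|d_{j+1}\|\ge2\epsilon$. Then $\varrho\le n$, and one of $M_\varrho,M_{\varrho+1}$ is at distance at least $\epsilon$ from $M_i$. Up to time $\varrho$, the martingale stays within $3\epsilon$ of $M_i$. The definition of $V$ therefore gives $\Ex_i(T_\varrho-T_i)\le(3\epsilon)^r$. With conditional probability at least $\frac12$ we thus have $T_\varrho\le t+2(3\epsilon)^r$, and then $\tau(t+\delta)\ge\varrho+1$.

Stop $M_j-M_i$ when its norm first reaches $\epsilon$, or at $\tau(t+\delta)$ if that comes earlier. The stopped value $h$ satisfies the hypotheses of Lemma \ref{comp}. With $z=x+M_i$, \eqref{A1} and convexity yield
$$\Delta f(z;k)=B(z,k)+B(z,-k)\le2\big(\Ex_if(x+M_{\tau(t+\delta)})-f(z)\big)+2\epsilon^r.$$
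Taking means and integrating in $t$, we obtain
$$\Delta g(x;k)\le2\int_0^\infty\big(G(t+\delta)-G(t)\big)dt+2\epsilon^r\,\Ex T_n,$$
which proves \eqref{A2}. Thus $\Delta g(x;k)\le C_1\|k\|^\sigma+2L/V$, with $C_1=(4L3^r+2)k_0^{-\sigma}$.

The function $g$ is convex and nonnegative, $g(0)=0$, and $g(x)\ge\mu_0\|x\|/2$ for $\|x\|\ge1$. Hence, for $\|\xi\|\le\mu_0/2$, the supremum $g^*(\xi)=\sup_x(\ip x\xi-g(x))$ can be taken over $\|x\|\le1$, and $0\le g^*(\xi)\le\mu_0/2$. If $\|\xi\pm\eta\|\le\mu_0/2$, testing $g^*(\xi\pm\eta)$ at $x\pm k$ gives
$$\Delta g^*(\xi;\eta)\ge2\ip k\eta-C_1\|k\|^\sigma-2L/V.$$
Let $c_1=\min\{C_1^{1-s},k_0(2/\mu_0)^{s-1}\}$. Choose $k$ with $\|k\|=c_1\|\eta\|^{s-1}$ and $\ip k\eta=c_1\|\eta\|^s$. Then $\Delta g^*(\xi;\eta)\ge c_1\|\eta\|^s-2L/V$. By \eqref{tel}, every martingale of length $l$ in the ball of radius $\mu_0/2$ of $E^*$, with differences $\eta_j$, satisfies
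$$c_1\,\Ex\sum\|\eta_j\|^s\le\mu_0+2Ll/V_n(E,r).$$
Letting $n\to\infty$ gives $V(E^*,s)\le(2/\mu_0)^s\mu_0/c_1$, and this bound is continuous in $r$.
\end{proof}

The reverse implication follows by duality when $a\ge1$. Means of finite order lead to $a<1$, for which we need a second averaging argument.

\begin{lemma}\label{LB}
Let $b>1$. There is a locally bounded function $C(r)$ on $I$ such that $V(E^*,s)=\infty$ implies $V(E,r)\le C(r)$.
\end{lemma}

\begin{proof}
Let $q=b'$, so that $q>\sigma$. Let $W_n$ be the supremum of $\|M_n\|_{L_q}$ over martingales in $E$ of length $n$ with $\sum\|d_i\|^\sigma\le1$ everywhere. We first show that $W_n\to\infty$.

Suppose that $W_n\le W$ for all $n$. Let $(N_i)_{i\le n}$ be a martingale in the unit ball of $E^*$, with differences $\eta_i$. Given $\Lambda>1$, let $\varrho$ be the largest $j\le n$ with $\sum_{i\le j}\|\eta_i\|^s\le\Lambda$; it is a stopping time. For $i\le\varrho$, let $d_i$ be the image of $\eta_i$ under the duality mapping of $E^*$ with exponent $s$. Put $d_i=0$ for $i>\varrho$. This defines a martingale in $E$, and $\|d_i\|^\sigma=\ip{d_i}{\eta_i}=\|\eta_i\|^s$ for $i\le\varrho$. Hence
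$$(\Lambda-1)\Pb(\varrho<n)\le\Ex\sum_{i\le\varrho}\|\eta_i\|^s=\Ex\ip{M_n}{N_n}\le W\Lambda^{1/\sigma}.$$
For a large $\Lambda$ depending only on $W$ and $s$, we get $\Pb(\varrho<n)\le2^{-s-1}$. After time $\varrho$, $N_i$ stays within $2$ of $N_\varrho$. So $\Ex\sum\|\eta_i\|^s\le\Lambda+\frac12V_n(E^*,s)$. Thus $V_n(E^*,s)\le2\Lambda$ for all $n$, a contradiction.

Now take $n$ with $W=W_n\ge8$, and a martingale with $\sum\|d_i\|^\sigma\le1$ and $\|M_n\|_{L_q}\ge W/2$. Let $\varrho$ be the first time at which $\|M_i\|\ge W/8$, or $n$ if there is none. Let $\pi$ be the probability that this level is reached. Then $\|M_\varrho\|\le W/4$ and, by conditioning, $\|M_n-M_\varrho\|_{L_q}\le W\pi^{1/q}$. Therefore $\pi\ge4^{-q}$.

For $t\ge0$, let $\tau(t)$ be the largest $i\le n$ with $\sum_{j\le i}\|d_j\|^\sigma\le t$, and let $\tau(t)=0$ for $t<0$. These are stopping times. Put $X_t=M_{\min\{\tau(t),\varrho\}}/W$. Then $\|X_t\|\le\frac14$, $X_t=0$ for $t\le0$, $X_t=X_1$ for $t\ge1$, and $\Pb(\|X_1\|\ge\frac18)\ge4^{-q}$. The steps between $\tau(t)$ and $\tau(t+\delta)$, apart from the first, have $\sum\|d_j\|^\sigma\le\delta$. The definition of $W$ gives
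\begin{equation}\label{B1}
\|X_{t+\delta}-X_t\|_{L_q}\le\delta^{1/\sigma}+1/W.
\end{equation}

Let $\|x\|\le1$ and $0<\epsilon=\|h\|\le1$. Lemma \ref{comp}, applied to the random vector $\pm h$, gives
$$B(z,k)\le\tfrac12\Delta f(z;h)+C_0^{q-1}\epsilon^{-a(q-1)}\|k\|^q\qquad(\|z\|\le2,\ \|k\|\le1).$$
Substitute $z=x+X_t$ and $k=X_{t+\delta}-X_t$, where $0<\delta\le1$. Take means and integrate over $-1\le t\le1$. By optional stopping, the left side becomes
$$\int_{-1}^1\Ex\big(f(x+X_{t+\delta})-f(x+X_t)\big)dt=\delta\,\Ex B(x,X_1)\ge4^{-q}\mu_0\delta.$$
Put $g(x)=\frac12\int_{-1}^1\Ex f(x+X_t)\,dt$. If $\delta\ge W^{-\sigma}$, then \eqref{B1} yields
$$\Delta g(x;h)\ge4^{-q}\mu_0\delta-2^{q+1}C_0^{q-1}\epsilon^{-a(q-1)}\delta^{q/\sigma}.$$
Take $\delta=\beta\epsilon^r$. By \eqref{exp}, the right side equals $(4^{-q}\mu_0\beta-2^{q+1}C_0^{q-1}\beta^{q/\sigma})\epsilon^r$. Since $q>\sigma$, we can choose $\beta\in(0,1]$, continuous in $r$ and independent of $n$, so that
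$$\Delta g(x;h)\ge\tfrac12\,4^{-q}\mu_0\beta\|h\|^r\qquad\text{whenever }\beta\|h\|^r\ge W_n^{-\sigma}.$$
For a given martingale in the unit ball of $E$, this applies to all nonzero values of its differences once $n$ is large. As $0\le g\le L$ on that ball, \eqref{tel} gives $V(E,r)\le4^{q+1}L/(\mu_0\beta)$.
\end{proof}

\begin{theorem}\label{split}
Let $E$ be a uniformly convex and uniformly smooth real Banach space with $\dim E\ge2$. Let $p>1$ and $a,b>0$. The following are equivalent:
\begin{itemize}
\item[(i)] for some admissible norm, \eqref{mixed} holds for all $x,y$ in some ball;
\item[(ii)] there are $r,s\in[2,\infty)$ with $a/r+b/s=1$ such that $E$ is $r$-convexifiable and $E^*$ is $s$-convexifiable.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (ii), and take the norm of Theorem \ref{sim}. On a closed ball not containing $0$, \eqref{mixed} follows from \eqref{two} and $D=D^{a/r}D^{b/s}$.

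Assume (i). Since $D(x,y)\le\|x-y\|\,\|Jx-Jy\|$, letting $y\to x$ shows that either $a=b=1$ or $\max\{a,b\}>1$. As $J$ is a homeomorphism, (i) also holds for $E^*$ and $J^{-1}$, with $a$ and $b$ interchanged. We may therefore assume that $b>1$ or $a=b=1$. In the second case, the conclusion of Lemma \ref{LB} follows from Lemma \ref{LA} applied to $E^*$. Put
$$P=\{r\in I:V(E,r)<\infty\},\qquad Q=\{r\in I:V(E^*,s(r))<\infty\}.$$
The set $P$ is nonempty by Theorem \ref{Pi}(iii). So is $Q$ if $a\ge1$, because $s(r)\to\infty$ as $r\downarrow a$. If $a<1$, then $(1,2)\subset I\setminus P\subset Q$ by Lemma \ref{LA}.

The bounds in Lemmas \ref{LA} and \ref{LB} are locally uniform, and $V$ is lower semicontinuous. Hence, with closures taken in $I$,
$$\overline{I\setminus P}\subset Q,\qquad\overline{I\setminus Q}\subset P.$$
If $P$ and $Q$ were disjoint, they would partition the interval $I$ into two nonempty closed sets. So $P\cap Q\ne\emptyset$, and Lemma \ref{V} gives (ii).
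\end{proof}

It remains to extract \eqref{mixed} from the paths. We construct a path which drifts outwards while crossing repeatedly between nearby rays. For unit vectors $v,w$ and $\lambda,\mu>0$,
$$D(\lambda v,\mu w)=(\lambda-\mu)(\lambda^{p-1}-\mu^{p-1})+\lambda\mu^{p-1}(1-\ip v{Jw})+\mu\lambda^{p-1}(1-\ip w{Jv}).$$
From this and the triangle inequality, there is $K\ge2^p$, depending only on $p$, such that for $\lambda,\mu\in[1,2]$ and $\lambda v\ne\mu w$,
\begin{equation}\label{polar}
\frac1K\le\frac{D(\lambda v,\mu w)}{(\lambda-\mu)^2+D(v,w)}\le K,\qquad
\frac1K\le\frac{\|J(\lambda v)-J(\mu w)\|}{|\lambda-\mu|+\|Jv-Jw\|}\le K.
\end{equation}

\begin{lemma}\label{stair}
Let $1\le m\le\infty$, $0<\alpha\le1$ and $\|\zeta\|\le\frac12$. Let $v_n,w_n$ be unit vectors tending to the same vector $e$, and let $\delta_n>0$ satisfy $D(v_n,w_n)\le\delta_n^2\to0$. Put
$$\gamma_n=\delta_n+|\ip{v_n-w_n}\zeta|,\qquad
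S_n=\big(\delta_n+\|Jv_n-Jw_n\|\big)\,\gamma_n^{\alpha-2/m}\,\delta_n^{2/m-2\alpha}.$$
If $(S_n)$ is unbounded, there is a maximal monotone $A$ with domain $E$, bounded range and a zero, whose path with anchor $J^{-1}\zeta$ satisfies $\limsup_{t\to0}t^{-\alpha}\omega_m(t)=\infty$.
\end{lemma}

\begin{proof}
Interchange $v_n$ and $w_n$ if necessary, so that $\ip{v_n-w_n}\zeta\ge0$. Pass to a subsequence for which $S_n\ge5^n$ and $\gamma_n\le4^{-n}/(48K)$. We may also arrange that any two of the vectors $v_j,w_j$ with $j\ge n$ are at distance at most $4^{-n}/16$ and have $D\le4^{-2n-1}$.

The \emph{levels} of generation $n$ are the numbers
$$\lambda=1+4^{-n}+24K\gamma_ni,\qquad i\in\mathbb Z,\quad0\le i\le4^{-n}/(24K\gamma_n).$$
Put $t_n=8K\delta_n^2/\gamma_n\le8K\gamma_n$ and $\Theta(\lambda)=2-41K(\lambda-1)$. To each level of generation $n$ attach two points, each with an interval of parameters:
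\begin{align*}
\lambda v_n&\quad\text{with }\theta\in[\Theta(\lambda)-t_n,\Theta(\lambda)],\\
(\lambda+\delta_n)w_n&\quad\text{with }\theta\in[\Theta(\lambda)-3t_n,\Theta(\lambda)-2t_n].
\end{align*}
After discarding finitely many generations, all parameters and all norms of attached points lie in $[1,2]$. Since $\ip e{Je-\zeta}\ge\frac12$, we may also assume that every attached point $x$ satisfies $\ip{2e-x}{Jx-\zeta}\ge0$.

We claim that any attached points $x,x'$, with parameters $\theta,\theta'$, satisfy
\begin{equation}\label{suff}
2D(x,x')\le(\theta-\theta')\big(\Psi(x')-\Psi(x)\big).
\end{equation}
This is trivial for $x=x'$. For a unit vector $v$, the derivative of $\lambda\mapsto\Psi(\lambda v)$ on $[1,2]$ lies in $[\frac12,K]$. Hence
$$\gamma_n/2\le\Psi((\lambda+\delta_n)w_n)-\Psi(\lambda v_n)\le K\gamma_n.$$
For $x=\lambda v_n$ and $x'=(\lambda+\delta_n)w_n$, we have $\theta-\theta'\ge t_n$ and $D(x,x')\le2K\delta_n^2$. So \eqref{suff} holds within a level.

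Now let $x,x'$ belong to levels $\lambda<\lambda'$ of generations $n,n'$, and let $\ell=\lambda'-\lambda$. We have $\ell\ge24K\gamma_n$ if $n=n'$, and $\ell\ge\frac12\,4^{-\min\{n,n'\}}$ otherwise. In both cases $\gamma_n,\gamma_{n'}\le\ell/(24K)$ and $\|v_n-v_{n'}\|\le\ell/8$, and the unit vectors in the directions of $x,x'$ have $D\le\ell^2$. Therefore
$$\Psi(x')-\Psi(x)\ge\frac\ell2-\frac\ell8-K\gamma_n\ge\frac\ell4,\qquad
\theta-\theta'\ge41K\ell-3t_n\ge40K\ell,$$
while $D(x,x')\le5K\ell^2$ by \eqref{polar}. This proves \eqref{suff}.

By \eqref{id} and \eqref{suff}, the pairs $(x,\theta(\zeta-Jx))$ form a monotone set, which remains monotone when $(2e,0)$ is added. Extend it to a mapping $A$ by Lemma \ref{ext}(ii). By uniqueness, $y_\theta=x$ whenever $\theta$ is a parameter of $x$.

There are at least $4^{-n}/(24K\gamma_n)$ levels of generation $n$. They supply disjoint intervals of length $t_n$ on which, by \eqref{polar},
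$$\|Jy_{\theta+2t_n}-Jy_\theta\|\ge K^{-1}\big(\delta_n+\|Jv_n-Jw_n\|\big).$$
Consequently, $t_n^{-\alpha}\omega_m(2t_n)\ge c\,4^{-n/m}S_n\to\infty$, while $t_n\to0$.
\end{proof}

\begin{theorem}\label{main}
Let $E$ be a uniformly convex and uniformly smooth real Banach space with $\dim E\ge2$. Let $p>1$, $1\le m\le\infty$ and $0<\alpha\le1$, and define $y_\theta$, $\omega_m$ and $\alpha_m$ by \eqref{path}, \eqref{omega} and \eqref{alpha}. The following are equivalent.
\begin{itemize}
\item[(i)] For some admissible norm, $\omega_m(t)=O(t^\alpha)$ as $t\to0$ for every anchor $u$ and every maximal monotone $A:E\to2^{E^*}$ with domain $E$, bounded range and a zero. The constant may depend on $A$ and $u$.
\item[(ii)] For some admissible norm and every $R>0$, there is $C$ such that $\omega_m(t)\le Ct^\alpha$ for $0<t\le1$, whenever $\|u\|\le R$ and $A$ is maximal monotone with a zero of norm at most $R$.
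\item[(iii)] There are $r,s\in[2,\infty)$ such that $E$ is $r$-convexifiable, $E^*$ is $s$-convexifiable and $\alpha\le\alpha_m(r,s)$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{sim} and Lemma \ref{upper} show that (iii) implies (ii), and (ii) clearly implies (i). Assume (i), work in the norm it provides, and fix a unit vector $e$.

Take any sequences $x_n\ne z_n$ tending to $\frac32e$. Write $x_n=\lambda_nv_n$ and $z_n=\mu_nw_n$, where $\lambda_n=\|x_n\|$ and $\mu_n=\|z_n\|$. Put $\delta_n^2=(\lambda_n-\mu_n)^2+D(v_n,w_n)$. For large $n$, \eqref{polar} shows that $\delta_n^2$ is comparable with $D(x_n,z_n)$, and
\begin{equation}\label{back}
\|Jx_n-Jz_n\|\le K\big(\delta_n+\|Jv_n-Jw_n\|\big),\qquad\|x_n-z_n\|\le2\big(\delta_n+\|v_n-w_n\|\big).
\end{equation}
By (i), the sequence $(S_n)$ of Lemma \ref{stair} is bounded for each $\|\zeta\|\le\frac12$. There are two ranges of $\alpha$.

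\noindent{\bf Part 1: $\alpha\le2/m$.} Taking $\zeta=0$, we find that $\|Jx_n-Jz_n\|/D(x_n,z_n)^{\alpha/2}$ is bounded. The sequences were arbitrary, so $D(x,z)\ge c\|Jx-Jz\|^s$ on some ball about $\frac32e$, where $s=2/\alpha\ge\max\{2,m\}$. The image of this ball under $J$ contains a ball $U$. By \eqref{int} in $E^*$,
$$\Delta(\|\cdot\|^{p'})(\xi;\eta)\ge c\|\eta\|^s\qquad\text{whenever }\xi\pm\eta\in U.$$
After translating and scaling $U$, \eqref{tel} gives $V(E^*,s)<\infty$. Thus $E^*$ is $s$-convexifiable. With any $r$ from Theorem \ref{Pi}(iii), we have $\alpha=\alpha_m(r,s)$.

\noindent{\bf Part 2: $\alpha>2/m$.} Write $S_n=(c_n\gamma_n)^{\alpha-2/m}$, where $c_n>0$ does not depend on $\zeta$. Then $(c_n\delta_n)$ is bounded and $(c_n(v_n-w_n))$ is weakly bounded. By the uniform boundedness principle, $c_n(\delta_n+\|v_n-w_n\|)$ is bounded. Using \eqref{back} and the arbitrariness of the sequences, we obtain
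$$\|Jx-Jz\|\,\|x-z\|^{\alpha-2/m}\le C\,D(x,z)^{\alpha-1/m}$$
on some ball about $\frac32e$. This is \eqref{mixed} with
$$a=\frac{\alpha-2/m}{\alpha-1/m},\qquad b=\frac1{\alpha-1/m}.$$
Take $r,s$ from Theorem \ref{split}. The relation $a/r+b/s=1$ becomes $\alpha-2/m=r'(1/s-1/m)$. Hence $m>s$ and $\alpha=\alpha_m(r,s)$.
\end{proof}

\begin{corollary}
Let $E$ and $p$ be as in Theorem \ref{main}. There is an admissible norm in which every path satisfies $\omega_m(t)=O(t)$ if and only if
\begin{itemize}
\item[(i)] $E$ has an equivalent $2$-uniformly smooth norm, when $1\le m\le2$;
\item[(ii)] $E$ is isomorphic to a Hilbert space, when $2<m\le\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\alpha_m(r,s)\ge1$ exactly when $s=2$ and either $m\le2$ or $r=2$. If $r=s=2$, then $E$ has type $2$ and cotype $2$ by Theorem \ref{Pi}. Such a space is isomorphic to a Hilbert space by Kwapie\'n \cite{Kw}.
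\end{proof}

\begin{corollary}
Let $E$ be an infinite dimensional space $L_\kappa$ or $l_\kappa$, $1<\kappa<\infty$. For every $p>1$, the largest exponent $\alpha$ for which the statements of Theorem \ref{main} hold is
$$\frac2{\kappa'}\quad\text{if }\kappa\le2,\qquad
\min\Big\{1,\ \frac2m+\kappa'\Big(\frac12-\frac1m\Big)\Big\}\quad\text{if }\kappa\ge2.$$
It is achieved by the usual norm.
\end{corollary}

\begin{proof}
The usual norm has $r=\max\{2,\kappa\}$ and $s=\max\{2,\kappa'\}$. Theorem \ref{Pi}(i), applied to disjointly supported unit vectors, shows that no renorming lowers either number. The function $\alpha_m$ is nonincreasing in $r$ and $s$.
\end{proof}

For completeness, we also decide when \eqref{AM} holds exactly as written.

\begin{theorem}\label{iso}
Let $E$ and $p$ be as in Theorem \ref{main}. Inequality \eqref{AM} holds for all anchors and all maximal monotone mappings with a zero if and only if $E$ is a Hilbert space and $p=2$.
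\end{theorem}

\begin{proof}
In a Hilbert space with $p=2$, monotonicity gives $\theta\|y_\vartheta-y_\theta\|^2\le(\vartheta-\theta)\ip{y_\vartheta-y_\theta}{u-y_\vartheta}$, and \eqref{AM} follows.

Conversely, let $h=z-y\ne0$, and let $\xi$ be the unit functional norming $h$. Put $Ju=Jz+\xi$ and $\vartheta=1+D(y,z)/\|h\|$. The pairs $(y,Ju-Jy)$, $(z,\vartheta\xi)$ and $(y-h,0)$ form a monotone set. For a maximal monotone extension, $y_1=y$ and $y_\vartheta=z$. So \eqref{AM} gives $\|h\|\,\|Jz-Jy\|\le\ip h{Jz-Jy}$. By smoothness, $Jz-Jy$ is a positive multiple of $J(z-y)$.

For linearly independent $x,y$, we therefore have $J(x+y)=Jx+\lambda Jy=Jy+\mu Jx$ for some $\lambda,\mu$. Since $Jx,Jy$ are independent, $\lambda=\mu=1$. By continuity, $J$ is additive, and hence linear. Thus $p=2$, and $\|x\|^2=\ip x{Jx}$ satisfies the parallelogram law.
\end{proof}

\begin{remark}
Estimates whose constants do not depend on $A$ are not improved by restricting to the strongly monotone mappings of \cite{AM}. Suppose that $E$ carries a bounded, continuous, strongly monotone mapping $A_0$, such as $J_p$ on $L_p$ for $p\ge2$. Given a maximal monotone $A$ with $0\in Ax_*$, put
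$$A^\epsilon=(A^{-1}+\epsilon J_2^{-1})^{-1}+\epsilon(A_0-A_0x_*).$$
The first term is the Yosida approximation of Brezis, Crandall and Pazy \cite{BCP}. So $A^\epsilon$ is single-valued, bounded, demicontinuous and strongly monotone, satisfies the range condition, and vanishes at $x_*$.

The point $\tilde y=y_\theta+\epsilon J_2^{-1}(\theta(Ju-Jy_\theta))$ solves \eqref{path} for $A^\epsilon$ up to an error $e_\epsilon\to0$. The exact solutions $y_\theta^\epsilon$ are bounded, and $\theta D(\tilde y,y^\epsilon_\theta)\le\|e_\epsilon\|\,\|\tilde y-y^\epsilon_\theta\|$. Hence $y_\theta^\epsilon\to y_\theta$. By passing to the limit, with Fatou's lemma for $\omega_m$, both Theorem \ref{iso} and the equivalence of (ii) and (iii) in Theorem \ref{main} remain true for this smaller class. We do not assert this for statement (i), since the mapping in Lemma \ref{stair} is multivalued.
\end{remark}

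\begin{remark}
Under the hypotheses of Lemma \ref{upper}, inequality \eqref{u1} gives a substitute for \eqref{AM} along any strictly decreasing positive sequence $(\theta_n)$:
$$\sum_{n\ge2}\frac{\|Jy_{\theta_{n-1}}-Jy_{\theta_n}\|^s}{\theta_{n-1}/\theta_n-1}<\infty.$$
As an example of our results, in $L_4[0,1]$ every curve $\theta\mapsto Jy_\theta$ has local exponent $1$ in mean square, $\frac56$ in the fourth mean and $\frac23$ uniformly. No admissible norm and no choice of $p$ improves the last two exponents for all paths.
\end{remark}

\end{document}
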